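# How Many Coordinates Suffice in Private Nonconvex Training? Full-Gradient Stationarity at Rate $k^{2/3}/(N\varepsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie bound the projected gradient of DP-SGD restricted to $k$ of $d$ coordinates. With $N$ records their bound is of order $(\sqrt k/N\varepsilon)^{1/2}$, and it controls the full gradient only if the selected support keeps capturing the gradient energy during training. We show that a good support must exist whenever the $k$ largest entries of the gradient carry a fraction $\alpha$ of its energy, even if those entries change from point to point. We give an $(\varepsilon,\delta)$-private two-phase method whose output changes about $k/\alpha$ coordinates, which is the least possible. For bounded smooth losses and constant $\alpha$, the full gradient at the output has norm $\widetilde O(k^{2/3}/N\varepsilon)$. The dependence on $N\varepsilon$ is optimal, and $d$ enters only through logarithms. The first phase takes time exponential in $k/\alpha$. The second phase alone runs in polynomial time and attains the same support size at a slower rate.

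## 1 Introduction

Models trained on sensitive records can reveal those records, and DP-SGD [1] is the usual defense. Its noise is spread over all $d$ parameters, so its guarantees weaken polynomially as models grow.

Zhang and Xie [17] observe that a small share of the coordinates often holds most of the gradient energy. Their method, TP-TopK, selects a set $A$ of $k$ coordinates in a private warm-up and then trains only on $A$. Their main theorem bounds the average of $\|P_A\nabla L_D\|_2^2$ along the run. Dividing by the fraction $\alpha_T$ of energy that $A$ captures gives a bound on the full gradient. With inactive clipping, calibrated noise and the best step size, the resulting gradient norm has order

$$\alpha_T^{-1/2}\left(\frac{\sqrt k}{N\varepsilon}\right)^{1/2}.\tag{1}$$

Two questions remain. First, nothing bounds $\alpha_T$ from below. Even if every gradient is concentrated, the important coordinates may move during training, so it is unclear that any small fixed support works. Second, the error in (1) decays only as $(N\varepsilon)^{-1/2}$.

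We address both by adding an $\ell_1$ penalty. At a critical point of the penalized loss, every nonzero coordinate has a partial derivative of the largest magnitude. A concentrated gradient cannot have many such entries, so the point is sparse. This holds however small the penalty is.

Our contributions are the following.

- **Support size.** If the top $k$ gradient entries capture a fraction $\alpha$ of the energy, then $\lfloor k/\alpha\rfloor$ coordinates suffice to approach both stationarity and the global infimum. In general, fewer do not.
- **A faster rate.** Our method, TP-Prox, privately finds a model with nearly this support size. For bounded smooth losses and constant $\alpha$, its full gradient has norm $\widetilde O(k^{2/3}/N\varepsilon)$. This doubles the exponent of $N\varepsilon$ in (1). It also replaces $d$ by $k$ in the rate $\widetilde O(d^{2/3}/N\varepsilon)$ of Lowy, Ullman and Wright [12].
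- **Lower bounds.** The exponent of $N\varepsilon$ is optimal. A sublinear dependence on $k$ is impossible under pure privacy. It is also impossible, for algorithms with sparse output, if one assumes only that the loss has a sparse minimizer.

## 2 Related Work

**Private nonconvex optimization.** For smooth Lipschitz per-example losses, Arora et al. [3] obtain gradient norm $\widetilde O((\sqrt d/N\varepsilon)^{2/3})$ with a private version of SPIDER [8]. Lowy, Ullman and Wright [12] precede this method with the exponential mechanism. They obtain $\widetilde O(d^{2/3}/N\varepsilon)$ when a minimizer lies in a known bounded set. Our two phases follow their warm-start scheme. The rule for refreshing gradient estimates follows Ganesh et al. [10].

**Sparsity in private training.** Ghazi et al. [11] obtain stationarity $\widetilde O((\sqrt s/N\varepsilon)^{1/4})$ when every per-example gradient is $s$-sparse. They denoise a Gaussian estimate using its small $\ell_\infty$ error, as we do. Mangold et al. [14] analyze private greedy coordinate descent for convex losses. Our concentration hypothesis concerns only the average gradient, so per-example gradients may be dense, and we do not assume convexity.

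**Sparse approximation.** Counting nonzero coordinates through optimality conditions is familiar from the analysis of the Lasso [6]. We combine that device with gradient concentration. The $\ell_1$ cost on movement in our update is known as dry friction [2], and the proof of Proposition 5.3 adapts matching pursuit [13].

## 3 Our Method

### 3.1 Problem Setting

For a dataset $D=(z_1,\dots,z_N)$ with $N\ge2$, let $L_D(\theta)=\frac1N\sum_i\ell(\theta;z_i)$ on $\mathbb R^d$. Neighboring datasets differ in one record. We place the initial model at the origin, so $\|\theta\|_0$ counts the coordinates changed by training. Write

$$\|g\|_{(k)}=\max_{|A|\le k}\|P_Ag\|_2,$$

where $P_A$ is the projection onto the coordinates in $A$. Throughout, $\varepsilon\le1$, $\delta\le1/e$, and $p\in(0,1)$ is a failure probability. The notation $\widetilde O$ hides logarithmic factors in all parameters.

**Assumption 1 (Regularity).** $L_D$ is $\beta$-smooth, $L_D(0)-\inf L_D\le\Delta$, and $\|\nabla\ell(\theta;z)\|_2\le C$ for all $\theta,z$.

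This is the setting of [17] when clipping at $C$ is inactive.

**Assumption 2 (Energy capture).** For some $\alpha\in[k/d,1]$ and $\xi\ge0$, every $\theta$ with $\|\nabla L_D(\theta)\|_2>\xi$ satisfies

$$\|\nabla L_D(\theta)\|_{(k)}^2\ge\alpha\|\nabla L_D(\theta)\|_2^2.$$

We write $\kappa=k/\alpha$. The coefficient $\alpha_T$ of [17] is an average over a trajectory for one support. Assumption 2 is pointwise but lets the top coordinates depend on $\theta$, so neither condition implies the other. As an example, suppose the $j$th largest gradient entry is always $O(j^{-a})$ in magnitude, with $a>1/2$. Then Assumption 2 holds for every $k\le d/2$ with $\alpha=1/2$ and $\xi=O(k^{1/2-a})$.

Two optional conditions give faster rates.

- **(B)** Every $\ell(\cdot;z)$ takes values in $[0,\Delta]$.
- **(S)** Every $\ell(\cdot;z)$ is $\beta$-smooth.

### 3.2 Two-Phase Proximal Training

Both phases work on the penalized loss

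$$\Phi(\theta)=L_D(\theta)+\lambda\|\theta\|_1.$$

**Parameters.** Fix a tolerance $\gamma\in(0,1/10]$ and set

$$\Lambda=\log\frac{36d^2N^2(1+\beta\Delta/C^2)}p,\qquad \omega=\frac{30\sqrt{k\Lambda\log(1/\delta)}}{N\varepsilon}.$$

Let $\Gamma=\Delta\min\{1,4\kappa\Lambda/(N\varepsilon)\}$ under (B), and $\Gamma=\Delta$ otherwise. This will bound the suboptimality of $\Phi$ after Phase 1. Define

$$E=\begin{cases}(16\beta\Gamma C\omega^2)^{1/3}&\text{under (S)},\\ 2(\beta\Gamma)^{1/4}(C\omega)^{1/2}&\text{otherwise},\end{cases}\qquad r=\max\Big\{\sqrt\alpha\,\xi,\ \frac{2C\omega}\gamma,\ \frac E\gamma\Big\},$$

and

$$\lambda=\frac r{\sqrt k},\qquad \tau=\frac{\gamma r}{2\beta},\qquad \nu=\frac{\gamma\lambda}{4\sqrt\Lambda}.$$

Let $q=C\tau/\beta$ under (S), and $q=\tau^2$ otherwise. The caps on steps and on fresh gradient estimates are

$$T=1+\Big\lfloor\frac{2\Gamma}{\beta\tau^2}\Big\rfloor,\qquad K=1+\Big\lfloor\frac{2\Gamma}{\beta q}\Big\rfloor.$$

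**Phase 1: sparse warm start.** Put $h=\min\{\Delta/C,C/\beta\}/(N\sqrt\kappa)$. We choose a starting point from the public grid

$$\Theta=\{\theta\in h\mathbb Z^d:\ \|\theta\|_0\le\kappa,\ \|\theta\|_\infty\le\Delta/\lambda\}.$$

**Phase 2: proximal descent with friction.** Given a gradient estimate $\tilde g$ at $\theta$, the next iterate is

$$\operatorname{Step}(\theta,\tilde g)=\arg\min_v\Big\{\langle\tilde g,v-\theta\rangle+\frac\beta2\|v-\theta\|_2^2+\frac{\gamma\lambda}2\|v-\theta\|_1+\lambda\|v\|_1\Big\}.\tag{2}$$

This problem separates over coordinates and takes $O(d)$ time. The third term absorbs any gradient error that is small in every coordinate, regardless of its Euclidean norm.

**Algorithm 1 (TP-Prox).**

1. If $\Gamma<\Delta$, draw $\theta_0\in\Theta$ with probability proportional to $\exp(-N\varepsilon\Phi(\theta_0)/(4\Delta))$. Otherwise set $\theta_0=0$.
2. Set $V=\infty$. For $t=0,\dots,T-1$, with independent $Z_t\sim\mathcal N(0,I_d)$:
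   - If $V>q$ and $K$ fresh estimates have already been made, return $\theta_t$.
   - If $V>q$, make a *fresh estimate* $\tilde g_t=\nabla L_D(\theta_t)+\nu Z_t$ and reset $V=0$. Otherwise make a *difference update*
   $$\tilde g_t=\tilde g_{t-1}+\nabla L_D(\theta_t)-\nabla L_D(\theta_{t-1})+\frac{\nu\|\theta_t-\theta_{t-1}\|_2}{\sqrt q}Z_t.$$
   - Set $\theta_{t+1}=\operatorname{Step}(\theta_t,\tilde g_t)$.
   - If $\|\theta_{t+1}-\theta_t\|_2\le\tau$, return $\theta_{t+1}$. Otherwise add $\|\theta_{t+1}-\theta_t\|_2^2$ to $V$.
3. Return $\theta_T$.

Without (S) we have $q=\tau^2$, so every estimate is fresh.

## 4 Privacy Analysis

**Theorem 4.1 (End-to-end privacy).** Phase 1 is $(\varepsilon/2)$-DP. For every starting point, Phase 2 is $(\varepsilon/2,\delta)$-DP. Hence TP-Prox is $(\varepsilon,\delta)$-DP.

The theorem uses only the per-example bounds. In particular, privacy holds on datasets that violate Assumption 2.

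*Proof sketch.* Phase 1 is an exponential mechanism. In Phase 2, the noise in a difference update scales with its sensitivity, so each such update has a fixed cost. The caps $T$ and $K$ bound the total cost on every run. Appendix A gives the calculation.

## 5 Support-Quality Analysis

We first show that approximate critical points of $\Phi$ are sparse, and then apply this to its minimizers.

**Why are critical points sparse?** Call $\theta$ *$\gamma$-critical* if

$$\nabla L_D(\theta)=-\lambda u+e+w,\qquad u\in\partial\|\theta\|_1,\quad\|e\|_\infty\le\gamma\lambda,\quad\|w\|_2\le\gamma\lambda\sqrt k.$$

**Lemma 5.1 (Critical points have small support).** Suppose Assumption 2 holds, $\lambda>0$, $\lambda\sqrt\kappa\ge\xi$ and $0\le\gamma\le1/10$. Every $\gamma$-critical point satisfies

$$\|\nabla L_D(\theta)\|_2\le(1+2\gamma)\lambda\sqrt\kappa,\qquad\|\theta\|_0\le(1+11\gamma)\kappa.$$

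*Proof.* Each entry of $-\lambda u+e$ has magnitude at most $(1+\gamma)\lambda$. Hence $\|\nabla L_D(\theta)\|_{(k)}\le(1+2\gamma)\lambda\sqrt k$, and Assumption 2 gives the first claim.

On the support of $\theta$ we have $|u_j|=1$, so those entries of $-\lambda u+e$ have magnitude at least $(1-\gamma)\lambda$. Therefore

$$(1-\gamma)\lambda\sqrt{\|\theta\|_0}\le\|\nabla L_D(\theta)-w\|_2\le(1+3\gamma)\lambda\sqrt\kappa.$$

Finally, $(1+3\gamma)^2/(1-\gamma)^2=1+8\gamma(1+\gamma)/(1-\gamma)^2\le1+11\gamma$. ∎

**Proposition 5.2 (A fixed support suffices).** Under Assumptions 1 and 2, let $\lambda>0$ satisfy $\lambda\sqrt\kappa\ge\xi$. Then $\Phi$ has a global minimizer $\theta_\lambda$, and

$$\|\theta_\lambda\|_0\le\kappa,\qquad\|\theta_\lambda\|_1\le\Delta/\lambda,\qquad\|\nabla L_D(\theta_\lambda)\|_2\le\lambda\sqrt\kappa.$$

If $\xi=0$, then $\inf_{\|\theta\|_0\le\kappa}L_D(\theta)=\inf_\theta L_D(\theta)$.

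*Proof.* The function $\Phi$ is continuous and coercive, so it has a minimizer. Every minimizer is $0$-critical, and Lemma 5.1 applies. The $\ell_1$ bound follows from $\Phi(\theta_\lambda)\le\Phi(0)$. For the last claim, fix $\theta$ and let $\lambda\to0$ in $L_D(\theta_\lambda)\le L_D(\theta)+\lambda\|\theta\|_1$. ∎

**Staying near the initial model.** For unbounded losses, the sensitivity of a warm start grows with the search radius. The next result controls that radius. It is proved in Appendix B.

**Proposition 5.3 (Sparse near-minimizers of small norm).** Suppose Assumptions 1 and 2 hold with $\xi=0$, and $L_D$ has a global minimizer of Euclidean norm at most $R$. Then some $x$ satisfies

$$\|x\|_0\le k\lceil2\alpha^{-1}\log N\rceil,\qquad\|x\|_2\le\frac{2R}{\sqrt\alpha},\qquad L_D(x)\le\inf L_D+\frac{2CR}N.$$

## 6 Convergence Analysis

The proofs for this section are in Appendices C and D.

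### 6.1 One Step of Phase 2

**Lemma 6.1 (Descent under coordinatewise error).** Suppose $L_D$ is $\beta$-smooth and $\|\tilde g-\nabla L_D(\theta)\|_\infty\le\gamma\lambda/2$. Then $\theta^+=\operatorname{Step}(\theta,\tilde g)$ satisfies

$$\Phi(\theta^+)\le\Phi(\theta)-\frac\beta2\|\theta^+-\theta\|_2^2.$$

If also $\|\theta^+-\theta\|_2\le\tau$, then $\theta^+$ is $\gamma$-critical.

### 6.2 Convergence Bound for TP-Prox

**Theorem 6.2 (Full-gradient stationarity on a small support).** Under Assumptions 1 and 2, with probability at least $1-p$, the output $\hat\theta$ of TP-Prox satisfies

$$\|\hat\theta\|_0\le(1+11\gamma)\frac k\alpha,\qquad\|\nabla L_D(\hat\theta)\|_2\le(1+2\gamma)\frac r{\sqrt\alpha},\qquad\Phi(\hat\theta)\le\min\Phi+\Gamma.$$

In particular, for constant $\gamma$,

$$\|\nabla L_D(\hat\theta)\|_2\le\frac65\,\xi+\widetilde O\Big(\frac{C\sqrt{k/\alpha}}{N\varepsilon}+\mathcal R\Big),$$

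where $\mathcal R$ is given below.

| Optional conditions | $\mathcal R$ |
|---|---|
| (B) and (S) | $(\beta\Delta C)^{1/3}\,k^{2/3}\alpha^{-5/6}(N\varepsilon)^{-1}$ |
| (B) | $(\beta\Delta C^2)^{1/4}\,k^{1/2}\alpha^{-3/4}(N\varepsilon)^{-3/4}$ |
| (S) | $(\beta\Delta C)^{1/3}\,k^{1/3}\alpha^{-1/2}(N\varepsilon)^{-2/3}$ |
| neither | $(\beta\Delta C^2)^{1/4}\,k^{1/4}\alpha^{-1/2}(N\varepsilon)^{-1/2}$ |

In the last two cases Phase 1 is skipped, and the running time is polynomial in $N$, $d$ and $\beta\Delta/C^2$.

**Comparison with TP-TopK.** The last row recovers (1), with the run-dependent coefficient $\alpha_T$ replaced by a property of the loss. The other rows improve the rate. All four hold with high probability at the returned model, and account for the cost of finding the support. The proof uses Assumption 2 at only two points, $\theta_\lambda$ and $\hat\theta$.

Condition (B) can be replaced by a bound on the distance to a minimizer, as in [12].

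**Corollary 6.3 (Unbounded losses).** Under (S) and the hypotheses of Proposition 5.3, with $R$ known, an $(\varepsilon,\delta)$-DP algorithm returns, with probability at least $1-p$, a model with $\widetilde O(k/\alpha)$ nonzero coordinates and

$$\|\nabla L_D(\hat\theta)\|_2=\widetilde O\Big(\frac{C\sqrt{k/\alpha}+(\beta C^2R)^{1/3}k^{2/3}/\alpha}{N\varepsilon}\Big).$$

For $k=d$ and $\alpha=1$, Assumption 2 always holds, and this is the bound of [12].

With neither optional condition, the rate $1/(N\varepsilon)$ remains available at a cost linear in $k/\alpha$. It suffices to run the gradient-norm mechanism of Reimherr and Awan [16] on our grid.

**Corollary 6.4 (Selection alone).** Under Assumptions 1 and 2, an $\varepsilon$-DP algorithm returns a model with at most $k/\alpha$ nonzero coordinates such that, with probability at least $1-p$,

$$\|\nabla L_D(\hat\theta)\|_2\le\xi+\frac{4C\kappa\Lambda}{N\varepsilon}.$$

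### 6.3 Lower Bounds

In this subsection $C=\beta=\Delta=1$.

**Theorem 6.5 (Support size and rate).** Let $s=\lfloor k/\alpha\rfloor$. There is a loss that satisfies Assumptions 1 and 2 with $\xi=0$ on every dataset, as well as (B) and (S), and has the following properties.

1. On some dataset, every $\theta$ with $\|\theta\|_0=t\le s$ has $\|\nabla L_D(\theta)\|_2\ge\frac14\sqrt{1-t/s}$.
2. If $\delta=o(1/N)$, every $(\varepsilon,\delta)$-DP algorithm has, on some dataset, gradient norm $\Omega(\min\{1,\sqrt s/(N\varepsilon)\})$ with probability at least $1/3$. For $\delta=0$, the bound is $\Omega(\min\{1,s/(N\varepsilon)\})$.

Proposition 5.2 shows that energy capture produces a sparse solution. The existence of such a solution would not by itself permit the rate in Theorem 6.2.

**Theorem 6.6 (A sparse minimizer is not enough).** Let $12\le s\le\min\{N\varepsilon,d/2\}$ and $\delta\le\varepsilon/32$. There is a loss satisfying Assumption 1, (B) and (S) with the following property. For every $(\varepsilon,\delta)$-DP algorithm whose output has at most $d/4$ nonzero coordinates, there is a dataset on which

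- $L_D$ has an $s$-sparse global minimizer of norm at most $1$, and
- the output has gradient norm $\Omega(s/(N\varepsilon))$ with probability at least $1/2$.

## 7 Contextual Comparison

The table suppresses logarithms and regularity constants, and takes $\xi=0$ and constant $\alpha$ and $\alpha_T$. The structural hypotheses differ between rows.

| Method | Hypotheses beyond Assumption 1 | Full gradient norm | Polynomial time |
|---|---|---|---|
| TP-TopK [17] | selected support captures the energy along the run | $(\sqrt k/N\varepsilon)^{1/2}$ | yes |
| Ghazi et al. [11] | $k$-sparse per-example gradients | $(\sqrt k/N\varepsilon)^{1/4}$ | yes |
| Arora et al. [3] | (S) | $(\sqrt d/N\varepsilon)^{2/3}$ | yes |
| Lowy et al. [12] | (S), bounded radius | $d^{2/3}/N\varepsilon$ | no |
| **Ours** | Assumption 2, (S) | $(\sqrt k/N\varepsilon)^{2/3}$ | yes |
| **Ours** | Assumption 2, (S), and (B) or bounded radius | $k^{2/3}/N\varepsilon$ | no |

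## 8 Conclusion and Discussion

Concentrated gradients force the existence of a good support of size $k/\alpha$, independently of the target accuracy. A support of nearly that size can be found privately, with full-gradient error of the optimal order in $N\varepsilon$.

Three limitations remain. For constant $\alpha$, a factor $k^{1/6}$ separates our upper and lower bounds under approximate privacy. At $k=d$ this is the gap left open in [12], and we do not close it. Phase 1 enumerates up to $e^{\kappa\Lambda}$ models, so our fastest rates are not efficient for large $\kappa$. Finally, the results are theoretical, and we have not tested Assumption 2 on trained networks.

## Appendix A. Proof of the Privacy Guarantee

We use the following standard facts.

- **Exponential mechanism [15].** Let a score on a finite set $\Theta$ have sensitivity $b$. Sampling with probability proportional to $\exp(-\varepsilon'\cdot\text{score}/(2b))$ is $\varepsilon'$-DP. With probability at least $1-p'$, the sampled score exceeds the minimum by at most $(2b/\varepsilon')\log(|\Theta|/p')$.
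- **Concentrated privacy [7].** Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $b$ is $b^2/(2\sigma^2)$-zCDP. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- **Adaptive composition [9].** If each step's zCDP parameter is determined by earlier outputs, and these parameters sum to at most $\rho$ on every run, then the composition is $\rho$-zCDP.

*Proof of Theorem 4.1.* Phase 1 accesses the data only under (B). In that case $\Phi$ has sensitivity $\Delta/N$, so Phase 1 is $(\varepsilon/2)$-DP.

A fresh estimate has sensitivity $2C/N$ and costs $2C^2/(N\nu)^2$. Difference updates occur only under (S). Each has sensitivity $2\beta\|\theta_t-\theta_{t-1}\|_2/N$ and costs $2\beta^2q/(N\nu)^2$. There are at most $K$ fresh estimates and $T-1$ difference updates. The total cost is therefore at most $\rho=2W/(N\nu)^2$, where under (S)

$$W=KC^2+(T-1)\beta^2q\le C^2+\frac{4\Gamma C}\tau=C^2+\frac{8\beta\Gamma C}{\gamma r},$$

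and otherwise

$$W=KC^2\le C^2+\frac{8\beta\Gamma C^2}{(\gamma r)^2}.$$

In both cases, $\gamma r\ge\max\{2C\omega,E\}$ gives $\omega^2W\le(\frac14+\frac12)(\gamma r)^2$. Since $\nu^2=(\gamma r)^2/(16k\Lambda)$,

$$\rho\le\frac{32k\Lambda}{N^2\omega^2}\le\frac{\varepsilon^2}{25\log(1/\delta)}.$$

Thus $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/25+2\varepsilon/5\le\varepsilon/2$. Basic composition of the two phases completes the proof. ∎

## Appendix B. Proof for the Support-Quality Analysis

*Proof of Proposition 5.3.* Put $\mu=C/N$ and define

$$F(x,a)=\min_{\|y-x\|_2\le a}\{L_D(y)+\mu\|y-x\|_2\}.$$

Start from $(x_0,a_0)=(0,R)$, so that $F(x_0,a_0)\le\inf L_D+CR/N$. Given $(x_j,a_j)$, let $y$ attain $F(x_j,a_j)$. Let $A$ index the $k$ largest entries of $y-x_j$ in magnitude, and set

$$x_{j+1}=x_j+P_A(y-x_j),\qquad a_{j+1}=\|y-x_{j+1}\|_2.$$

The point $y$ is feasible for the new pair and no farther from its center. Hence $F(x_{j+1},a_{j+1})\le F(x_j,a_j)$.

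Suppose $b=\|y-x_j\|_2>0$. The optimality condition on the ball gives $\nabla L_D(y)=-t(y-x_j)/b$ for some $t\ge\mu>0$. Assumption 2 therefore applies to the direction $y-x_j$, and gives $\|x_{j+1}-x_j\|_2\ge\sqrt\alpha\,b$. Since $b^2=a_{j+1}^2+\|x_{j+1}-x_j\|_2^2$ and $b\le a_j$, we obtain $a_{j+1}\le\sqrt{1-\alpha}\,a_j$ and

$$a_j-a_{j+1}\ge b-a_{j+1}=\frac{\|x_{j+1}-x_j\|_2^2}{b+a_{j+1}}\ge\frac{\sqrt\alpha}2\|x_{j+1}-x_j\|_2.$$

If $b=0$, then $x_{j+1}=x_j$ and $a_{j+1}=0$, so both conclusions still hold.

Take $J=\lceil2\alpha^{-1}\log N\rceil$. Then $\|x_J\|_0\le Jk$ and $a_J\le R/N$. Telescoping gives $\|x_J\|_2\le2R/\sqrt\alpha$. As $L_D$ is $C$-Lipschitz,

$$L_D(x_J)\le F(x_J,a_J)+Ca_J\le\inf L_D+2CR/N.\qquad∎$$

## Appendix C. Proofs for the Convergence Analysis

### C.1 Proof of Lemma 6.1

Let $Q$ be the objective in (2), and put $v=\theta^+-\theta$. Smoothness and the inequality $\langle\nabla L_D(\theta)-\tilde g,v\rangle\le\frac{\gamma\lambda}2\|v\|_1$ give

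$$\Phi(\theta^+)\le L_D(\theta)+Q(\theta^+).$$

The function $Q$ is $\beta$-strongly convex with minimizer $\theta^+$. Hence $Q(\theta^+)\le Q(\theta)-\frac\beta2\|v\|_2^2$. Since $Q(\theta)=\lambda\|\theta\|_1$, the descent inequality follows.

By optimality, $0=\tilde g+\beta v+\frac{\gamma\lambda}2u'+\lambda u$ for some $\|u'\|_\infty\le1$ and $u\in\partial\|\theta^+\|_1$. Thus $\nabla L_D(\theta^+)=-\lambda u+e+w$, where

$$e=\nabla L_D(\theta)-\tilde g-\tfrac{\gamma\lambda}2u',\qquad w=\nabla L_D(\theta^+)-\nabla L_D(\theta)-\beta v.$$

We have $\|e\|_\infty\le\gamma\lambda$. If $\|v\|_2\le\tau$, then $\|w\|_2\le2\beta\tau=\gamma\lambda\sqrt k$. ∎

### C.2 Proof of Theorem 6.2

The parameter choices give $\gamma r\ge C/N$ and $\lambda\sqrt\kappa=r/\sqrt\alpha\ge\max\{\xi,C/N\}$.

*Step 1: The grid.* Let $X=N^2d(1+\beta\Delta/C^2)$. Since $\kappa\le d$,

$$\frac\Delta{\lambda h}\le N^2\kappa\max\{1,\beta\Delta/C^2\}\le X.$$

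Each coordinate therefore takes at most $3X$ values, and $|\Theta|\le(3dX)^\kappa=(pe^\Lambda/12)^\kappa$. As $\kappa\ge1$,

$$\log(2|\Theta|/p)\le\kappa\Lambda-\log6.\tag{3}$$

Round the minimizer $\theta_\lambda$ of Proposition 5.2 toward zero in each coordinate. The result $\bar\theta$ lies in $\Theta$, is within $h\sqrt\kappa$ of $\theta_\lambda$, and has no larger $\ell_1$ norm. Consequently,

$$\Phi(\bar\theta)\le\min\Phi+\Delta/N,\qquad\|\nabla L_D(\bar\theta)\|_2\le\lambda\sqrt\kappa+C/N.\tag{4}$$

*Step 2: The warm start.* If Phase 1 is skipped, then $\Phi(\theta_0)-\min\Phi\le\Delta=\Gamma$. Otherwise, (3), (4) and the guarantee of the exponential mechanism show that, with probability at least $1-p/2$,

$$\Phi(\theta_0)-\min\Phi\le\frac\Delta N+\frac{4\Delta}{N\varepsilon}(\kappa\Lambda-\log6)\le\Gamma.$$

The minimum here is over all of $\mathbb R^d$. The bound thus limits all later descent, whichever coordinates Phase 2 uses.

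*Step 3: The gradient estimates.* An *epoch* consists of a fresh estimate and the difference updates that follow it. Within an epoch the differences telescope, so $\tilde g_t-\nabla L_D(\theta_t)$ is the sum of the noise added so far in that epoch.

Fix an epoch index and a coordinate. Whether step $t$ belongs to that epoch, and the variance of its noise, are determined before $Z_t$ is drawn. The accumulated noise $M_t$ is therefore a martingale with conditionally Gaussian increments. Their total conditional variance $S_t$ is at most $\nu^2+\nu^2q/q=2\nu^2$. The maximal inequality for the nonnegative martingales $\exp(\pm aM_t-a^2S_t/2)$, optimized over $a$, gives

$$\Pr\Big[\max_t|M_t|>\frac{\gamma\lambda}2\Big]\le2\exp\Big(-\frac{\gamma^2\lambda^2}{16\nu^2}\Big)=2e^{-\Lambda}.$$

There are at most $T\le1+8\beta\Delta N^2/C^2$ epochs, and $2dTe^{-\Lambda}\le p/2$. With probability at least $1-p/2$, every estimate thus meets the hypothesis of Lemma 6.1.

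*Step 4: Termination.* Assume the events of Steps 2 and 3. Summing Lemma 6.1 over the steps taken gives

$$\sum_t\|\theta_{t+1}-\theta_t\|_2^2\le2\Gamma/\beta.\tag{5}$$

If $T$ steps all had length greater than $\tau$, the sum would exceed $T\tau^2>2\Gamma/\beta$. If a $(K+1)$st fresh estimate were needed, it would exceed $Kq>2\Gamma/\beta$. Both contradict (5), so the algorithm returns after a step of length at most $\tau$.

By Lemma 6.1, $\hat\theta$ is $\gamma$-critical and $\Phi(\hat\theta)\le\Phi(\theta_0)$. Lemma 5.1 gives the support and gradient bounds.

*Step 5: The rates.* Substitute $\omega=\widetilde O(\sqrt k/N\varepsilon)$ into $E/\sqrt\alpha$. Use $\Gamma=\widetilde O(\Delta k/(\alpha N\varepsilon))$ under (B), and $\Gamma=\Delta$ otherwise. This gives the four values of $\mathcal R$. The bound on $T$ in Step 3 gives the running time. ∎

### C.3 Proof of Corollary 6.3

Let $s=k\lceil2\alpha^{-1}\log N\rceil$. Take as candidates the $s$-sparse points of norm at most $2R/\sqrt\alpha$ on the grid of spacing $R/(N\sqrt s)$. The logarithm of their number is $\widetilde O(\kappa)$. Rounding the point of Proposition 5.3 toward zero gives a candidate with excess loss at most $3CR/N$.

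On this set, the score $L_D(\theta)-L_D(0)$ has sensitivity at most $4CR/(\sqrt\alpha N)$. With probability at least $1-p/2$, the $(\varepsilon/2)$-DP exponential mechanism returns a point whose excess loss is at most a public quantity

$$\Delta'=\widetilde O\Big(\frac{CR\kappa}{\sqrt\alpha\,N\varepsilon}\Big).$$

Move the origin to this point, which preserves Assumption 2. Run Phase 2 under (S) with $\Delta=\Gamma=\Delta'$ and $\gamma=1/10$. Privacy follows from Theorem 4.1. Steps 3 and 4 above show that $O(\kappa)$ further coordinates change. Substituting $\Delta'$ into the third row of Theorem 6.2 gives the stated rate. ∎

### C.4 Proof of Corollary 6.4

Build $\Theta$ with $\lambda=\max\{\xi,C/N\}/\sqrt\kappa$, so that (3) and (4) still hold. Apply the $\varepsilon$-DP exponential mechanism to the score $\|\nabla L_D(\theta)\|_2$, which has sensitivity $2C/N$. With probability at least $1-p$, the selected score is at most

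$$\xi+\frac{2C}N+\frac{4C}{N\varepsilon}(\kappa\Lambda-\log6)\le\xi+\frac{4C\kappa\Lambda}{N\varepsilon}.\qquad∎$$

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 6.5

For $z\in\{-1,1\}^s$, write $\phi_j=\sqrt s\,\theta_j$ and define

$$\ell(\theta;z)=\frac12+\frac1{4s}\sum_{j\le s}(z_j\sin\phi_j-\cos\phi_j).$$

This loss takes values in $[0,1]$, and its gradient and Hessian have norm at most $\sqrt2/4$. If $\bar z$ is the mean record, then

$$\partial_jL_D(\theta)=\frac{\bar z_j\cos\phi_j+\sin\phi_j}{4\sqrt s}\qquad(j\le s),$$

and the other partial derivatives vanish. The top $k$ entries therefore carry at least a fraction $k/s\ge\alpha$ of the energy.

For part 1, let every record be $(1,\dots,1)$. At least $s-t$ of the first $s$ coordinates of $\theta$ vanish, and each contributes a partial derivative $1/(4\sqrt s)$.

For part 2, set $\hat z_j=-\tan\phi_j$ if $|\cos\phi_j|\ge1/\sqrt5$, and $\hat z_j=0$ otherwise. In the first case,

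$$|\bar z_j\cos\phi_j+\sin\phi_j|\ge|\hat z_j-\bar z_j|/\sqrt5.$$

In the second case the left side is at least $|\sin\phi_j|-|\cos\phi_j|\ge1/\sqrt5$, so the same inequality holds. Hence

$$\|\nabla L_D(\theta)\|_2\ge\frac{\|\hat z-\bar z\|_2}{4\sqrt{5s}}.$$

We now use [5, Lemma 5.1]. For $\delta=o(1/N)$, every $(\varepsilon,\delta)$-DP estimator of the mean of $N$ points in $\{\pm1/\sqrt s\}^s$ has, on some dataset, Euclidean error $\Omega(\min\{1,\sqrt s/(N\varepsilon)\})$ with probability at least $1/3$. For $\delta=0$ the error is $\Omega(\min\{1,s/(N\varepsilon)\})$. Apply this to $\hat z/\sqrt s$, which is a post-processing of the algorithm's output. ∎

### D.2 Proof of Theorem 6.6

We embed a private selection problem. Its hardness is known (see [4]), and we include a short proof.

*Step 1: The loss.* Write $\theta=(x,y)\in\mathbb R^s\times\mathbb R^{d'}$ with $d'=d-s\ge d/2$. By a volume argument, the unit ball of $\mathbb R^s$ contains a set $\mathcal P$ of $2^s$ points at pairwise distance at least $1/2$. For $c\in\mathcal P$, define

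$$\chi_c(x)=(1-16\|x-c\|_2^2)_+^2,\qquad\psi(y)=\frac1{2d'}\sum_{j\le d'}\big(1+\sin(\sqrt{d'}\,y_j)\big).$$

At most one $\chi_c$ is nonzero at any point. A record is a subset $U\subseteq\mathcal P$, with loss

$$\ell(x,y;U)=\Big(1-\sum_{c\in U}\chi_c(x)\Big)\psi(y).$$

It takes values in $[0,1]$ and is Lipschitz and smooth with absolute constants. Dividing by an absolute constant, which affects only the constant in the conclusion, makes both at most $1$. If $c$ belongs to every record, then $(c,0)$ has loss zero and is an $s$-sparse global minimizer.

Let $(x,y)$ be the output, let $\hat c$ be a point of $\mathcal P$ nearest to $x$, and let $f$ be the fraction of records that omit $\hat c$. At least half of the coordinates of $y$ vanish, so $\|\nabla\psi(y)\|_2\ge1/(2\sqrt2)$. It follows that

$$\|\nabla L_D(x,y)\|_2\ge\|\nabla_yL_D(x,y)\|_2\ge f/3.\tag{6}$$

*Step 2: The dataset.* Put $m=\lfloor s/6\rfloor$ and $g=\lfloor1/\varepsilon\rfloor$, so that $mg\le N$. Draw $U_1,\dots,U_m$ by including each point of $\mathcal P$ independently with probability $1/32$. Use $g$ copies of each $U_i$, and let the remaining records equal $\mathcal P$. The probability that no point belongs to every record is at most $\exp(-2^{s-5m})\le e^{-4}$.

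Replacing the $g$ copies of $U_i$ by $\mathcal P$ makes the output independent of $U_i$. Group privacy then gives

$$\Pr[\hat c\in U_i]\le e\,(1/32+g\delta)\le e/16.$$

By Markov's inequality, $\hat c$ lies in at least half of the sets $U_i$ with probability at most $e/8$. Thus, with probability at least $1-e/8-e^{-4}>1/2$, a common point exists and

$$f\ge\frac{mg}{2N}\ge\frac s{48N\varepsilon}.$$

By averaging, some dataset with a common point has this lower bound on $f$ with probability at least $1/2$. Inequality (6) completes the proof. ∎
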